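# The Best Norm for Finite-Memory Anderson Acceleration of Contractive and Noncontractive Affine Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration (AA) with memory $m$ solves a least-squares problem at each step, in a norm chosen by the user. We determine what the best choice can achieve for an affine operator and a constant mixing parameter. If the first $K$ Krylov vectors are independent, the infimum over all norms of the error at step $K$ equals the error after $K-1$ Picard steps and one error-minimizing AA step with memory $\lfloor mK/(m+1)\rfloor$. For a self-adjoint operator and an initial error whose spectral density is positive on an interval, we compute the optimal convergence factor and attain it with step-dependent norms. In that setting, Richardson iteration for an operator with spectrum $[\lambda,\Lambda]$, $\lambda\ge1$, has a sharp memory threshold $\kappa(\lambda)\sqrt\Lambda$ as $\Lambda\to\infty$, below which AA diverges in every norm.

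## 1. Introduction

Picard iteration looks for a fixed point of an operator $G$ by setting $x_{k+1}=G(x_k)$. Anderson acceleration (AA) [1] instead takes an affine combination of the last $m+1$ values of $G$, chosen so that the same combination of residuals is as small as possible. To say what "small" means, one must pick a norm.

Yang, Townsend, and Appelö [17] showed that this choice matters. They used $\mathcal H^{-s}$ norms to offset the spectral bias of elliptic problems, including a noncontractive Richardson iteration, and bounded the gain from one AA step taken after many Picard steps. They liken the norm to a preconditioner and note that it may be changed during the iteration. The choice of norm has also been studied for the Navier–Stokes equations [8]. We ask a question that we have not found in the literature: *how well can AA with memory $m$ perform when the norm is chosen as well as possible?* In particular, can a good norm rescue any noncontractive operator?

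We answer this for affine $G$ with linear part $A$ and a constant mixing parameter.

- **The best error.** If the first $K$ Krylov vectors are independent, the best error at step $K$ is that of the one-step method of [17] with memory $\lfloor mK/(m+1)\rfloor$ (Theorem 3.1). If $A$ is self-adjoint and the spectral support of the initial error is an interval, fixed norms that commute with $A$ already approach it (Theorem 3.2).
- **The best convergence factor.** If, in addition, the spectral density is positive almost everywhere on that interval, the optimal factor is explicit and is attained by step-dependent norms (Theorem 4.1). On $[0,b]$, as $b\to1$, it recovers the fraction $\sqrt{m(m+2)}/(m+1)$ of the Chebyshev exponent.
- **A memory threshold.** Under the same assumption, AA applied to a strongly noncontractive Richardson iteration diverges in every norm unless the memory exceeds a sharp threshold (Theorem 5.1). For the $n\times n$ Poisson matrix, the obstruction appears as transient growth from initial errors containing every mode (Corollary 5.1).

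With unlimited memory, AA is essentially GMRES [16], and the effect of the inner product is well understood. Essentially every Krylov method minimizes the residual in some inner product [5], and weights can produce any nonincreasing convergence curve [12] or target particular eigenvalues [6]. For finite memory, there are upper bounds in a given norm [15, 7], an exact criterion for beating the contraction factor [10], and optimized constant coefficients [3]. The lower bounds we know that hold for every choice of coefficients are Krylov bounds, which do not depend on $m$; see [4, Prop. 2.4] and [9].

The closest earlier result is due to De Sterck, He, and Krzysik [4, Prop. 2.3], who observed that the error gains a factor of $A$ every $m+1$ steps. The error polynomials are therefore incomplete in the sense of Lorentz [11], and the potential theory we use for them is classical [13, 14]. Our contribution is to show that this factor is the only obstruction, even for fixed commuting norms, and to derive the sharp rates and thresholds that follow.

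Section 2 sets up AA and its error polynomials. Section 3 constructs the optimal norms, and Section 4 computes the optimal convergence factor. Section 5 treats contractive and noncontractive examples, and Section 6 concludes.

## 2. Anderson acceleration

Let $\mathcal X$ be a complex Hilbert space, possibly finite-dimensional, with norm $\|\cdot\|$. Let $G$ be affine with bounded linear part $A$, and assume throughout that $I-A$ is invertible. We write $x^*$ for the fixed point, $e_k=x_k-x^*$ for the error, and $f_k=G(x_k)-x_k=(A-I)e_k$ for the residual. Errors are always measured in $\|\cdot\|$.

### 2.1. Runs and weights

Fix $m\ge1$ and put $m_k=\min(m,k)$. A *run* is any sequence satisfying
$$
x_{k+1}=\sum_{l=k-m_k}^{k}\alpha^{(k)}_l\,G(x_l),\qquad \sum_{l=k-m_k}^{k}\alpha^{(k)}_l=1,\qquad k\ge0. \tag{2.1}
$$
Our lower bounds hold for all runs. They therefore cover $\mathcal H^{-s}$ norms, arbitrary step-dependent distance functions, regularization, column dropping, and restarts. A constant mixing parameter $\beta\neq0$ replaces $A$ by $(1-\beta)I+\beta A$. Step-dependent mixing parameters are not covered.

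A *weight* is a bounded, positive definite operator $P$ with bounded inverse. AA with weights $P_k$ is the run in which $\alpha^{(k)}$ minimizes $\|P_k\sum_l\alpha_lf_l\|$. The weight is *fixed* if $P_k=P$ for all $k$. If $A$ is self-adjoint, a *spectral weight* is one of the form $w(A)$ with $w$ continuous and positive. These commute with $A$, as do the weights analyzed in [17].

### 2.2. The connection with incomplete polynomials

Set
$$
\theta=\frac1{m+1},\qquad j_k=\lceil\theta k\rceil,\qquad d_k=k-j_k=\Big\lfloor\frac{mk}{m+1}\Big\rfloor .
$$
Both sequences are nondecreasing, and checking $k<m$ and $k\ge m$ separately gives
$$
j_{k+1}=j_{k-m_k}+1. \tag{2.2}
$$
Define
$$
\mathcal Q_k=\{z^{j_k}q(z):\ \deg q\le d_k,\ q(1)=1\}.
$$

**Lemma 2.1** ([4, Prop. 2.3]). *Every run satisfies $e_k=p_k(A)e_0$ and $f_k=p_k(A)f_0$ with $p_k\in\mathcal Q_k$.*

*Proof.* By (2.1), we may take $p_0=1$ and $p_{k+1}=z\sum_l\alpha^{(k)}_lp_l$. By induction, each $p_l$ in this sum is divisible by $z^{j_{k-m_k}}$. Now apply (2.2). ∎

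For a converse, take nodes $\xi_1,\xi_2,\ldots\in\mathbb C\setminus\{1\}$ and define
$$
\pi_k(z)=z^{j_k}\prod_{i=1}^{d_k}\frac{z-\xi_i}{1-\xi_i}. \tag{2.3}
$$
Let $N_k=\{i:\ d_{k-m_k}<i\le d_{k+1}\}$. By (2.2), this set has $m_k$ elements.

**Lemma 2.2.** *The polynomials $\pi_{k-m_k},\ldots,\pi_k$ are linearly independent, and their affine hull is $\{\pi_{k-m_k}r:\ \deg r\le m_k,\ r(1)=1\}$. It contains*
$$
\hat\pi_k:=\frac{\pi_{k+1}}{z}=\pi_{k-m_k}r_k,\qquad r_k(z)=\prod_{i\in N_k}\frac{z-\xi_i}{1-\xi_i}.
$$

*Proof.* Each $\pi_l$ has degree $l$, divides $\pi_{l+1}$, and equals $1$ at $z=1$. This gives the first statement. The factorization follows from (2.2). ∎

Thus some run has $p_k=\pi_k$ for all $k$. It remains to find norms in which AA selects this run.

## 3. Error analysis of Anderson acceleration in the best norm

Define
$$
E_K=\min_{p\in\mathcal Q_K}\|p(A)e_0\|.
$$
This number has a simple meaning. Taking $K-1$ Picard steps and then one AA step with memory $d_K$ allows exactly the errors $p(A)e_0$ with $p\in\mathcal Q_K$. If that step minimizes $\|A(A-I)^{-1}\sum_l\alpha_lf_l\|$, the resulting error has norm $E_K$. This is the one-step method of [17], with a longer memory and an error-minimizing distance.

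### 3.1. General fixed weights

**Theorem 3.1.** *Let $K\ge1$. Every run satisfies $\|e_K\|\ge E_K$. If $e_0,Ae_0,\ldots,A^{K-1}e_0$ are linearly independent, then for each $p\in\mathcal Q_K$ of degree $K$ there is a fixed weight for which AA gives $e_K=p(A)e_0$. In that case the infimum of $\|e_K\|$ over fixed weights is $E_K$.*

*Proof.* The lower bound is Lemma 2.1. For the converse we adapt a device from [5, 12]. Choose nodes so that $p=\pi_K$, and put $v_k=\hat\pi_k(A)f_0$ for $0\le k<K$. These vectors are independent, because $\deg\hat\pi_k=k$ and $A-I$ is invertible. Hence so are
$$
u_k=v_{k-1}-v_k\quad(1\le k<K),\qquad u_K=v_{K-1}.
$$
Choose a weight whose inner product makes $u_1,\ldots,u_K$ orthonormal. It can be the identity on the orthogonal complement of their span.

Suppose that $k<K$ and $p_l=\pi_l$ for $l\le k$. By Lemma 2.2, the affine hull of the stored residuals contains $v_k$. It is contained in
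$$
\{q(A)f_0:\ \deg q\le k,\ q(1)=1\}=v_k+\operatorname{span}(u_1,\ldots,u_k).
$$
Since $v_k=u_{k+1}+\cdots+u_K$ is orthogonal to this span, $v_k$ is the minimizer. Thus $p_{k+1}=\pi_{k+1}$. The last assertion follows because polynomials of degree $K$ are dense in $\mathcal Q_K$. ∎

Nonreal nodes require complex coefficients. For the self-adjoint problems below, all nodes are real.

### 3.2. When the weight is a function of $A$

The weight in Theorem 3.1 has no reason to resemble a Sobolev norm. We now show that reweighting the spectrum is enough. Let $A$ be self-adjoint, and let $\mu$ be the spectral measure of $e_0$, so that $\|\phi(A)e_0\|^2=\int|\phi|^2d\mu$. With $d\nu=(1-x)^2d\mu$, we have
$$
\|w(A)p(A)f_0\|^2=\int|p|^2w^2\,d\nu .
$$
AA with a fixed spectral weight therefore depends only on the measure $w^2\nu$. For a positive measure $\eta$, *AA for $\eta$* will mean the recurrence $p_0=1$, $p_{k+1}=z\sum_l\alpha_lp_l$, where $\alpha$ minimizes $\int|\sum_l\alpha_lp_l|^2d\eta$ subject to $\sum_l\alpha_l=1$.

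A heavily weighted mode is removed by AA, but only approximately, and what remains of it may dominate a later step. The next lemma avoids this by making each weight the square of the following one.

**Lemma 3.1.** *Let $K\ge2$ and $d=d_K$. Let $\xi_1,\ldots,\xi_d\in\mathbb R\setminus\{0,1\}$ be distinct, let $\omega_1,\ldots,\omega_d>0$, and let $\eta_0$ be a finite positive measure with compact support in $\mathbb R$. For $L>1$, put*
$$
\eta_L=\eta_0+\sum_{i=1}^d\omega_iW_i\,\delta_{\xi_i},\qquad W_i=L^{2^{d-i}} .
$$
*For large $L$, the coefficients in the first $K$ steps of AA for $\eta_L$ are unique. Moreover, $p_k\to\pi_k$ as $L\to\infty$ for $k\le K$.*

*Proof.* Put $W_{d+1}=1$, so that $W_{i+1}\le W_i^{1/2}$ for $1\le i\le d$. We prove by induction on $l$ that
$$
p_l\to\pi_l,\qquad p_l(\xi_i)=O(W_i^{-1/2})\quad\text{for } i\le d_l. \tag{3.1}
$$
This holds for $p_0=1$ and $p_1=z$. Assume it for $l\le k$, where $1\le k<K$, and put $n=d_{k+1}$.

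Write $\hat p=\sum_{l=k-m_k}^k\alpha_lp_l$ and $y=(\hat p(\xi_i))_{i\in N_k}$. The linear map $\alpha\mapsto(\hat p(1),y)$ converges to the corresponding map for the $\pi_l$. That map is invertible by Lemma 2.2, since $\pi_{k-m_k}$ is nonzero at the $m_k+1$ distinct points $1$ and $\xi_i$, $i\in N_k$. For large $L$, the admissible coefficients can therefore be written as
$$
\alpha=\alpha^\circ+By,
$$
where $B=O(1)$ and $\alpha^\circ$ converges to the coefficient vector of $\hat\pi_k$.

In these coordinates the objective is
$$
\sum_{i\in N_k}\omega_iW_i|y_i|^2+\alpha^*\Gamma\alpha,
$$
where $\Gamma$ is the Gram matrix of the stored polynomials for the rest of $\eta_L$. The measure $\eta_0$ contributes $O(1)$ to $\Gamma$. So do the atoms with $i\le d_{k-m_k}$, by (3.1). The atoms with $i>n$ contribute $O(W_{n+1})$. Hence $\Gamma=O(W_{n+1})$.

The objective is strictly convex in $y$, and its minimizer satisfies
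$$
\omega_iW_iy_i=-(B^*\Gamma\alpha)_i=O\big(W_{n+1}(1+|y|)\big),\qquad i\in N_k .
$$
For these $i$, we have $W_{n+1}/W_i\le W_{i+1}/W_i\le W_i^{-1/2}\to0$. It follows that $y\to0$, and then that $y_i=O(W_i^{-1/2})$. Therefore $p_{k+1}=z\hat p\to\pi_{k+1}$, and the bound in (3.1) holds for $i\in N_k$. For $i\le d_{k-m_k}$ it is inherited from the stored polynomials, because $\alpha$ is bounded. ∎

**Theorem 3.2.** *Let $A$ be self-adjoint and $K\ge2$.*

1. *If $\xi_1,\ldots,\xi_{d_K}$ are distinct nonzero points of $\operatorname{supp}\mu$, there are fixed spectral weights for which $p_K$ is arbitrarily close to $\pi_K$.*
2. *If $\operatorname{supp}\mu$ is a nondegenerate interval, the infimum of $\|e_K\|$ over fixed spectral weights is $E_K$.*

*Proof.* Apply Lemma 3.1 with $\eta_0=\nu$ and $\omega_i=1$, and fix a large $L$. Choose continuous $\phi_i\ge0$ with $\int\phi_i\,d\nu=1$, supported near $\xi_i$, and set $w^2=1+\sum_iW_i\phi_i$. As the supports shrink, $w^2\nu\to\eta_L$ weakly. The normal equations for $\eta_L$ are nonsingular, so by induction the first $K$ coefficient vectors depend continuously on finitely many moments of the measure. This proves part 1.

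For part 2, let $z^{j_K}q$ attain $E_K$. Then $q$ is real, and
$$
\int q(x)(1-x)r(x)\,x^{2j_K}d\mu=0\qquad\text{whenever }\deg r<d_K .
$$
Since $1-x$ has one sign on the support, $q$ is an orthogonal polynomial for the positive measure $|1-x|x^{2j_K}d\mu$. It therefore has $d_K$ simple zeros inside the interval. If one of them is $0$, move it slightly. Now apply part 1. ∎

For a Hermitian matrix, the weight need not depend on $e_0$. If the nodes are distinct nonzero eigenvalues with spectral projectors $\Pi_i$, then $P^2=I+\sum_iW_i\Pi_i$ gives $p_K\to\pi_K$ whenever all $\Pi_ie_0\ne0$. Suppose that $A$ is nonsingular with $n$ distinct eigenvalues, all present in $e_0$. Then no run reaches $x^*$ before step $n+\lceil n/m\rceil$, the first step with $d_K\ge n$. At that step, these weights make the error arbitrarily small.

### 3.3. When the weight changes with the iteration

Step-dependent spectral weights can follow (2.3) exactly and indefinitely.

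**Lemma 3.2.** *Let $A$ be self-adjoint, let $\operatorname{supp}\mu$ be an interval $J$, and let $\xi_1,\xi_2,\ldots$ be distinct interior points of $J$. Then there are spectral weights $P_k$ for which AA gives $p_k=\pi_k$ for all $k$.*

*Proof.* Suppose that $k\ge1$ and $p_l=\pi_l$ for $l\le k$. The measure $\nu_k=|\pi_{k-m_k}|^2\nu$ has support $J$. By Lemma 2.2, the weight $w(A)$ selects $\hat\pi_k$ if
$$
\int r_k(x)(1-x)q(x)\,w(x)^2\,d\nu_k=0\qquad\text{for all real } q \text{ with }\deg q<m_k. \tag{3.2}
$$
A nonzero such $q$ cannot vanish at all $m_k$ zeros of $r_k$. Hence $r_k(1-x)q$ changes sign inside $J$. The convex function
$$
\Phi(q)=\int\exp\big(r_k(x)(1-x)q(x)\big)\,d\nu_k
$$
thus tends to infinity along every ray, so it has a minimizer $q_*$. The equation $\nabla\Phi(q_*)=0$ is (3.2) with $w^2=\exp(r_k(1-x)q_*)$. ∎

For $m=1$, one can use $P_k=|I-A|^{-s_k/2}$ with $s_k\in\mathbb R$. Indeed, (3.2) is then a single equation, whose left side takes opposite signs as $s_k\to\pm\infty$. When $I-A$ is a multiple of the discretized operator $1-\nabla^2$, these weights give discrete $\mathcal H^{-s_k}$ norms.

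## 4. The optimal convergence factor

For a nondegenerate compact real interval $J$ with $1\notin J$, define
$$
\rho_m(J)=\lim_{k\to\infty}\Big(\min_{p\in\mathcal Q_k}\max_{J}|p|\Big)^{1/k}.
$$
Lemmas 4.1–4.3 show that this limit exists and evaluate it. It is nonincreasing in $m$, since $\mathcal Q_k$ grows with $m$. The first lemma is a standard argument from weighted potential theory [13].

**Lemma 4.1.** *Let $\sigma$ be a positive measure of mass $1-\theta$ with a density in $L^{3/2}$ and support $S\subseteq J\setminus\{0\}$. Put*
$$
u(z)=\theta\log|z|+\int\log|z-x|\,d\sigma(x).
$$
*Suppose that $u=F$ on $S$ and $u\le F$ on $J$, for a constant $F$, and let $\rho=e^{F-u(1)}$. Then*
$$
\max_J|p|\ge\rho^k\qquad\text{for all } p\in\mathcal Q_k. \tag{4.1}
$$
*There are also distinct interior nodes for which $(\max_J|\pi_k|)^{1/k}\to\rho$. In particular, $\rho_m(J)=\rho$.*

*Proof.* The potential of $\sigma$ is continuous, by Hölder's inequality. For $p\in\mathcal Q_k$, the function $\log|p|-ku$ is subharmonic off $S$, including at $0$, because $j_k\ge\theta k$. It is bounded above at infinity, because $\deg p\le k$. The maximum principle at $z=1$ gives
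$$
-ku(1)\le\log\max_S|p|-kF,
$$
which implies (4.1).

Choose distinct interior nodes equidistributed with respect to $\sigma/(1-\theta)$. Almost every sequence of independent samples will do. The normalized zero-counting measures of $\pi_k$ converge weakly to $\theta\delta_0+\sigma$. If $z_k\to z$ in $J$ along a subsequence, truncating the logarithm from below shows that
$$
\limsup\frac1k\log|\pi_k(z_k)|\le u(z)-u(1)\le F-u(1).
$$
Take $z_k$ to be a maximum point of $|\pi_k|$ on $J$, and combine with (4.1). ∎

### 4.1. Intervals on one side of the origin

This case includes the spectral intervals considered in the error bounds of [17].

**Lemma 4.2.** *Let $J$ have endpoints $a$ and $b$ with $0\le a/b<1$, and let $1\notin J$. Put*
$$
c=b\max\Big(\frac ab,\theta^2\Big),\qquad t=\sqrt{\frac{1-b}{1-c}},\qquad \tau=t\sqrt{\frac cb}.
$$
*Then the hypotheses of Lemma 4.1 can be met, and*
$$
\rho_m(J)=\left|\frac{1-t}{1+t}\right|\;\left|\frac{1+\tau}{1-\tau}\right|^{1/(m+1)}. \tag{4.2}
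$$

*Proof.* Let $S$ be the segment between $c$ and $b$, and put $\zeta=\theta b\sqrt{c/b}$. Since $c/b\ge\theta^2$, we have $\zeta/b\le c/b$. Thus
$$
d\sigma=\frac{x-\zeta}{\pi x\sqrt{(x-c)(b-x)}}\,dx
$$
is a positive measure on $S$. Cauchy's formula, with the root asymptotic to $z$ at infinity, gives
$$
\frac{z-\zeta}{z\sqrt{(z-c)(z-b)}}=\frac\theta z+\int\frac{d\sigma(x)}{z-x}.
$$
Letting $z\to\infty$ shows that $\sigma$ has mass $1-\theta$. On the real axis, $u'$ is the real part of the left side. That side is purely imaginary inside $S$, so $u$ equals a constant $F$ on $S$.

If $c=a$, then $S=J$. Otherwise $\zeta=c$, and between $a$ and $c$ we have $u'(x)=x^{-1}\sqrt{(x-c)/(x-b)}$. So $u$ increases towards $S$, and $u\le F$ on $J$.

Let $g_S$ denote the Green function of the complement of $S$. Comparing singularities and boundary values gives
$$
u-F=g_S(\cdot,\infty)-\theta\,g_S(\cdot,0).
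$$
The Joukowski map gives $g_S(1,\infty)=\log|(1+t)/(1-t)|$. The inversion $z\mapsto1/z$ fixes $1$ and replaces $t$ by $\tau$, so $g_S(1,0)=\log|(1+\tau)/(1-\tau)|$. ∎

The first factor in (4.2) is the Chebyshev convergence factor of $S$. The second is the price of finite memory. The quantity $|(1-\tau)/(1+\tau)|$ is the exponential decay rate, in the memory parameter, of the one-step constant $C$ of [17] for the interval $S$.

### 4.2. Intervals containing the origin

The spectra of the weighted Jacobi and WaveHoltz operators in [17] contain points of both signs. Let $J=[a,b]$ with $a<0<b<1$. For $c_-\in[a,\theta^2a]$, put $c_+=\theta^2ab/c_-\in[\theta^2b,b]$ and
$$
R(z)=\sqrt{\frac{z-c_-}{z-a}}\,\sqrt{\frac{z-c_+}{z-b}},\qquad \Delta=\mathrm{p.v.}\!\int_{c_-}^{c_+}R(x)\,\frac{dx}{x},
$$
using principal square roots. On $(c_-,c_+)$ we have $0<R\le1$, and $R$ is smooth near $0$, so $\Delta$ is continuous in $c_-$. Choose $c_-$ to be a zero of $\Delta$ if there is one. Otherwise, take $c_-=a$ if $\Delta>0$ throughout, and $c_-=\theta^2a$ if $\Delta<0$ throughout.

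**Lemma 4.3.** *With this choice, the hypotheses of Lemma 4.1 can be met, and*
$$
\log\rho_m(J)=\max(0,-\Delta)-\int_b^1R(x)\,\frac{dx}{x}. \tag{4.3}
$$

*Proof.* Let $S=[a,c_-]\cup[c_+,b]$, omitting a degenerate interval, and let $d\sigma=|R(x)|\,dx/(\pi|x|)$ on $S$. Inside both intervals, $R(x+i0)/x=-i|R(x)/x|$. Since $R(0)=\theta$ and $R(\infty)=1$, Cauchy's formula gives
$$
\frac{R(z)}z=\frac\theta z+\int\frac{d\sigma(x)}{z-x},
$$
and $\sigma$ has mass $1-\theta$.

As before, $u$ is constant on each interval of $S$. It decreases on $(c_-,0)$ and increases on $(0,c_+)$, with $u(c_+)-u(c_-)=\Delta$. If $\Delta\ne0$, the interval on which $u$ takes the smaller value is the omitted one. So $u$ equals its maximum over $J$ throughout $S$, and that maximum is $F=u(b)+\max(0,-\Delta)$. Finally, $u(1)-u(b)=\int_b^1R(x)\,dx/x$. ∎

### 4.3. The rate of Anderson acceleration

We use the following assumption.

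**(S)** *$A$ is self-adjoint, $\mu$ is supported on a nondegenerate compact interval $J$ with $1\notin J$, and the density of its absolutely continuous part is positive almost everywhere on $J$.*

For example, let $A$ be a real, nonconstant affine function of the finite difference Laplacian on an infinite grid, with $1$ outside its spectrum. Then (S) holds for every nonzero, finitely supported $e_0$, because the Fourier transform of $e_0$ is nonzero almost everywhere.

**Theorem 4.1.** *Assume (S), and let $\rho_m(J)$ be given by (4.2) or (4.3).*

1. *Every run satisfies $\liminf_k\|e_k\|^{1/k}\ge\rho_m(J)$.*
2. *There are spectral weights $P_k$ for which AA satisfies $\lim_k\|e_k\|^{1/k}=\rho_m(J)$.*
3. *The infimum of $\|e_K\|$ over fixed spectral weights is $\rho_m(J)^{K+o(K)}$.*

*Proof.* Let $0<\delta<1/2$. Choose $\varepsilon>0$ so that the density is at least $\varepsilon$ outside a set of length $\delta|J|$. For any polynomial $p$, Markov's inequality then gives
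$$
|p|\le(\varepsilon\delta|J|)^{-1/2}\|p\|_{L^2(\mu)}
$$
outside a subset of $J$ of length $2\delta|J|$.

The Remez inequality [2, Thm. 5.1.1] states that a real polynomial of degree at most $k$, bounded by $1$ outside such a set, is bounded on $J$ by $T_k\big((1+2\delta)/(1-2\delta)\big)$. Here $T_k$ is the Chebyshev polynomial. Apply this to the real and imaginary parts of $p$. Since $\delta$ is arbitrary,
$$
\max_J|p|\le e^{o(k)}\|p\|_{L^2(\mu)},
$$
uniformly over $\deg p\le k$. With (4.1), this gives $E_k\ge e^{-o(k)}\rho_m(J)^k$, and part 1 follows from Lemma 2.1.

For the nodes of Lemma 4.1,
$$
E_k\le\|\pi_k(A)e_0\|\le\|e_0\|\max_J|\pi_k|=\rho_m(J)^{k+o(k)}.
$$
Part 2 now follows from Lemma 3.2, and part 3 from Theorem 3.2. ∎

The optimal factor is always strictly larger than the Chebyshev factor $\rho_\infty(J)=e^{-g_J(1,\infty)}$. Indeed, $u-F-g_J(\cdot,\infty)$ is subharmonic off $J$, bounded at infinity, and nonpositive on $J$. It tends to $-\infty$ at the origin, so it is negative at $z=1$.

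## 5. Examples

The numbers in this section are evaluations of (4.2).

### 5.1. Contractive operators

For $J=[0,b]$, we have $c=\theta^2b$ and $\tau=\theta t$. Expanding (4.2) as $b\to1$ gives
$$
\log\rho_m=-2\,\frac{\sqrt{m(m+2)}}{m+1}\,\sqrt{1-b}+O\big((1-b)^{3/2}\big),
$$
while $\log\rho_\infty\sim-2\sqrt{1-b}$. Under (S), the best norms therefore give a square-root speedup with any memory $m\ge1$. For $m=1$, the optimal factor is $1-\sqrt{3(1-b)}+O(1-b)$. The best constant coefficients give only $1-\sqrt{1-b}$ [3].

For the interval $[0.3,0.9]$, used as an illustration in [17], we find $\rho_1\approx0.564$, $\rho_{10}\approx0.470$, and $\rho_\infty\approx0.451$.

### 5.2. Noncontractive operators

The second illustration in [17] is $J=[2,100]$. There, one AA step with memory $10$ improves on the corresponding Picard iterate by a factor below $4\times10^{-8}$, in a weighted norm. The long-run picture is very different:
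$$
\rho_7\approx1.021,\qquad\rho_8\approx0.996,\qquad\rho_{10}\approx0.961,\qquad\rho_\infty\approx0.817 .
$$
Under (S), AA with $m\le7$ diverges on this interval in every norm, while $m=8$ converges for suitable weights.

To locate this threshold in general, consider Richardson iteration $A=I\mp M$, where $M$ has spectrum $[\lambda,\Lambda]$. We allow both signs, since both conventions occur for the Laplacian. For the upper sign, let $\lambda\ge1$ and $\psi=\operatorname{arccosh}$. For the lower sign, let $\lambda>0$ and $\psi=\operatorname{arcsinh}$. Define
$$
\kappa(\lambda)=\max_{y\ge\lambda}\frac{\psi(\sqrt y)}{\sqrt y}.
$$

**Theorem 5.1.** *Fix $\lambda$ and $0<\varepsilon<1$. For all sufficiently large $\Lambda$, the following holds whenever (S) holds with $J=\{1\mp x:\ \lambda\le x\le\Lambda\}$.*

1. *If $m\le(1-\varepsilon)\kappa(\lambda)\sqrt\Lambda$, every run diverges exponentially.*
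2. *If $m\ge(1+\varepsilon)\kappa(\lambda)\sqrt\Lambda$, AA converges linearly for suitable spectral weights $P_k$.*

*Proof.* Let $\Lambda\to\infty$ with $m/\sqrt\Lambda\to r>0$. In Lemma 4.2, take $a=1\mp\lambda$ and $b=1\mp\Lambda$, and write $c=1\mp y$. Then
$$
y\to y_r:=\max(\lambda,\,r^{-2}\pm1),\qquad t=\sqrt{\Lambda/y},\qquad\tau^2\to1\mp1/y_r .
$$
Hence $\frac12\log|(1+\tau)/(1-\tau)|\to\psi(\sqrt{y_r})$, and (4.2) gives
$$
\frac{\sqrt\Lambda}2\log\rho_m\;\to\;\frac{\psi(\sqrt{y_r})}r-\sqrt{y_r}=\max_{y\ge\lambda}\Big(\frac{\psi(\sqrt y)}r-\sqrt y\Big).
$$
The last equality holds because $\psi$ is concave and $\psi'(s)=(s^2\mp1)^{-1/2}$. The limit is positive for $r<\kappa(\lambda)$ and negative for $r>\kappa(\lambda)$. Take $r=(1-\varepsilon)\kappa(\lambda)$ and $r=(1+\varepsilon)\kappa(\lambda)$, and use monotonicity in $m$ together with Theorem 4.1. ∎

For $A=I-M$ and $1\le\lambda\le3.27$, the constant is $\kappa=\max_z z/\cosh z=0.6627\ldots$, the Laplace limit. For a shifted Laplacian on an infinite grid of spacing $h$, we have $\Lambda\asymp h^{-2}$. The memory must therefore grow like $1/h$, whatever the norm.

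### 5.3. Richardson iteration for Poisson's equation

Matrices do not satisfy (S), and Section 3.2 shows that suitable weights bring them arbitrarily close to termination. The obstruction survives as transient growth. Let $M=h^{-2}\operatorname{tridiag}(-1,2,-1)$ be $n\times n$, with $h=1/(n+1)$, and let $A=I\mp M$.

**Corollary 5.1.** *Let $m\le n$ and $b=1\mp4/h^2$, and let $\rho$ be given by (4.2) with $a=\theta^2b$. Let $\gamma$ be the smallest modulus of a coefficient of $e_0$ in the orthonormal eigenbasis of $M$. Then every run satisfies*
$$
\|e_k\|_2\ge\frac{\gamma\,\rho^k}{\sqrt2\,(k+1)},\qquad0\le k\le n-1 .
$$
*For fixed $m$, we have $\rho^{m+1}\sim16\,m^m(m+2)^{-(m+2)}h^{-2}$ as $h\to0$.*

*Proof.* The map $y\mapsto1\mp2(1-y)/h^2$ sends $[-1,1]$ onto the segment between $b$ and $1$. This segment contains the interval $J$ with endpoints $a$ and $b$, and $1\notin J$. The map sends $\cos(i\pi h)$ to the eigenvalue $\lambda_i$ of $A$.

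In the variable $y$, expand $p_k=\sum_{l\le k}\beta_lU_l$ in Chebyshev polynomials of the second kind. Since $k\le n-1$, discrete orthogonality of sines gives
$$
\sum_l|\beta_l|^2=\frac2{n+1}\sum_{i=1}^n\sin^2(i\pi h)\,|p_k(\lambda_i)|^2 .
$$
Using $|U_l|\le l+1$ and the Cauchy–Schwarz inequality, we obtain
$$
\gamma^2\max_J|p_k|^2\le\gamma^2(k+1)^3\sum_l|\beta_l|^2\le2(k+1)^2\|e_k\|_2^2 .
$$
The bound now follows from (4.1).

For the last assertion, note that $t\to m+1$, $\tau\to1$, and $1-\tau^2=(1-\theta^2)/(1-\theta^2b)$. Substitute these into (4.2). ∎

For the parameters $n=63$ and $m=10$ of [17], we have $\rho^{11}>73$ for either sign. If all modes of $e_0$ have equal size, then $\|e_{55}\|_2>3\times10^6\|e_0\|_2$ for every choice of norms. This does not conflict with the experiment in [17], whose initial error is built from twenty sine modes, so that $\gamma=0$.

## 6. Conclusion

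For affine operators with constant mixing, the choice of norm in AA can, in effect, place a fraction $m/(m+1)$ of the zeros of the error polynomial. The remaining zeros stay at the origin. Under (S), this costs little for slowly converging contractions with nonnegative spectrum, but it forces divergence for strongly noncontractive operators unless the memory is large. In that regime one must change the operator, the mixing parameters, or the memory.

Our optimal weights use spectral information and can be extremely ill-conditioned, so they serve as benchmarks and are not practical algorithms. We have not determined whether a single fixed weight can attain $\rho_m(J)$ as $k\to\infty$, nor how close well-conditioned weights can come.
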